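# Zero-Variance Multiple Importance Sampling with Shifted Lattices

Claude

*Autonomous unpublished manuscript*

The optimal weights for multiple importance sampling (MIS) are known for independent samples, where they leave a positive variance for most integrands. We ask what the optimum becomes when each of two techniques applies an invertible warp to its own randomly shifted lattice. Suppose the warps have a smooth overlap on which they share no linear coordinate. We prove that for all sufficiently fine lattices, the infimum of the variance over the weights is *zero for every square-integrable integrand*. The required fineness does not depend on the integrand. If the overlap is a single smooth piece and arbitrary lattices are allowed, the condition is also necessary. Zero variance is attained for integrands with any positive Sobolev regularity, at a fineness that depends on the exponent. Under a stronger geometric condition, met by a standard pair of light and BRDF techniques, it is attained for all square-integrable integrands. These weights depend on the integrand and the lattices. For fixed Lipschitz weights, a smooth edge inside the overlap, and randomly rotated lattices, we also find the optimum of the scale-averaged asymptotic variance. For conformally related warps in dimension $d$, it is the power heuristic with exponent $1+1/d$.

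Additional Key Words and Phrases: Monte Carlo integration, Multiple Importance Sampling, lattice rules, stratification

## 1 INTRODUCTION

Multiple importance sampling [Veach and Guibas 1995] combines several sampling techniques through weighting functions that sum to one. Kondapaneni et al. [2019] minimized its variance over all such functions, negative ones included. Their weights cancel the part of the integrand that lies in the span of the sampling densities. The rest contributes variance that no weights can remove.

Their derivation assumes independent samples. Renderers usually stratify instead, for example by giving each technique a regular point set with one random shift. The estimator is unchanged and so are the constraints on the weights. How low can its variance then be made?

We show that the answer is typically *zero, at a finite sample count, for all integrands*. A lattice is sensitive only to a sparse set of frequencies, and two warps see frequencies in different coordinates. The weights can therefore divide the integrand into two parts, each integrated exactly by one technique. It suffices to modify the weights on a small patch where the techniques overlap.

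Our main contribution is a characterization of the pairs of techniques for which this happens (Theorem 5.1). Under a stronger condition we give the weights through a uniformly well-conditioned linear system (Theorem 5.3) and determine when they can be non-negative (Sec. 6). Finally, we solve the asymptotic problem at an edge for weights that stay fixed as the lattices are refined (Theorem 7.1).

Like those of Kondapaneni et al., our zero-variance weights require knowledge of the integrand. They establish the limit of what weighting can achieve, and we claim no algorithmic speedup from them.

## 2 PREVIOUS WORK

*Optimal weights.* The estimator of Kondapaneni et al. [2019] is the mixture control variate of Owen and Zhou [2000]. It also covers jittered sampling, since each stratum can be treated as a technique. There, zero variance forces every weighted contribution to be constant on its stratum, which confines the integrand to a finite-dimensional space.

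*Correlated samples.* Grittmann et al. [2019] showed that the usual heuristics ignore stratification, and corrected them with variance estimates. Grittmann et al. [2021] gave a heuristic for shared path prefixes. Neither work minimizes over all weights, and we know of no such result for lattices.

*Lattice sampling.* Random shifts go back to Cranley and Patterson [1976], and Ramamoorthi et al. [2012] studied them for visibility. The edge asymptotics used in Sec. 7 are classical for a single lattice [Kendall 1948; Janáček 2006]. Our addition there is their optimization over MIS weights.

*Related mathematics.* Our problem is a nonlinear relative of tiling with several lattices [Kolountzakis 1997]. Exponentials with nonlinear phases were studied by Hedenmalm and Montes-Rodríguez [2011] and Gabardo et al. [2020]. For periodic warps in one dimension, the infimum part of Theorem 5.1 is close to the ergodicity theorem of Navas [2004] for groups generated by near-rotations. Our proof uses the defect measures of Tartar [1990] and Gérard [1991]. Deriving a spectral gap from the absence of an invariant measure on directions is also an established idea [Furman and Shalom 1999; DeWitt and Dolgopyat 2025].

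## 3 MIS WITH SHIFTED LATTICES

*Techniques.* We estimate $F=\int_D f(x)\,\mathrm dx$ for a real function $f$, using two techniques. Technique $i$ has a density $p_i$ and a *warp* $T_i$. This is a bimeasurable bijection from $I=(0,1)^d$ onto $\{p_i>0\}$ that carries the uniform distribution to $p_i$. Null sets are ignored throughout. We call $f$ *square integrable* if it vanishes where $p_1+p_2=0$ and $\int f^2/(p_1+p_2)<\infty$.

*Lattices.* Let $\Lambda_i\subset\mathbb R^d$ be a lattice with $n_i$ points per unit volume. The shifts $U_i$ are independent and uniform on $\mathbb R^d/\Lambda_i$. Technique $i$ uses the samples $T_i(u)$ for $u\in(\Lambda_i+U_i)\cap I$. If $\mathbb Z^d\subset\Lambda_i$, this is a Cranley–Patterson rotation with exactly $n_i$ samples.

The dual lattice is $\Lambda^*=\{k:k\cdot\Lambda\subset\mathbb Z\}$. We measure *fineness* by
$$\ell(\Lambda)=\min\{|k|:k\in\Lambda^*\setminus 0\}.$$
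For a regular grid, $\ell=n^{1/d}$.

*The estimator.* Weights enter only through the products $f_i=w_if$. A *splitting* is a decomposition $f=f_1+f_2$ with $f_i=0$ where $p_i=0$, such that $h_i=(f_i/p_i)\circ T_i$ lies in $L^2(I)$. Every square-integrable $f$ has one, given by the balance heuristic. As in Kondapaneni et al. [2019, Sec. 7.3], samples with $f=0$ may contribute. Wherever $f\neq0$, the weights are $w_i=f_i/f$.

Extending $h_i$ by zero to $\mathbb R^d$, the estimator is
$$\langle F\rangle=\sum_{i=1}^2\frac1{n_i}\sum_{\lambda\in\Lambda_i}h_i(\lambda+U_i).\tag{1}$$

*Variance.* Write $e_k(u)=\exp(2\pi\mathrm i\,k\cdot u)$ and $\hat h(k)=\int h\,e_{-k}$. The $i$-th term of (1) is a periodic function of $U_i$ with Fourier coefficients $\hat h_i(k)$, $k\in\Lambda_i^*$. Hence (1) is unbiased, and
$$\mathrm V[\langle F\rangle]=\sum_{k\in\Lambda_1^*\setminus0}|\hat h_1(k)|^2+\sum_{l\in\Lambda_2^*\setminus0}|\hat h_2(l)|^2.\tag{2}$$

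## 4 REVISITING THE CHOICE OF WEIGHTS

### 4.1 Moving the integrand between techniques

**Definition 4.1.** A *smooth overlap* is a non-empty connected open set $\Omega\subset I$ on which $\sigma=T_2^{-1}\circ T_1$ is a $C^\infty$ diffeomorphism onto an open set. It is *complete* if $T_1(\Omega)=\{p_1>0,\ p_2>0\}$.

We denote the Jacobian matrix by $\sigma'$. Its absolute determinant is $J=(p_2/p_1)\circ T_1$.

A *correction* is a real $g\in L^2$ with compact support in $\Omega$. It adds $p_1\cdot(g\circ T_1^{-1})$ to $f_1$ and subtracts the same from $f_2$. Thus $h_1$ gains $g$ and $h_2\circ\sigma$ loses $g/J$. By (2), the corrected variance is zero exactly when
$$\int g\,e_{-k}=-\hat h_1(k),\qquad \int g\,(e_{-l}\circ\sigma)=\hat h_2(l)\tag{3}$$
for all nonzero $k\in\Lambda_1^*$ and $l\in\Lambda_2^*$. Either half of (3) is easy to solve on a fine lattice. The difficulty is to solve both with one function.

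### 4.2 An obstruction

**Definition 4.2.** The techniques *share a coordinate* on $\Omega$ if $\eta\cdot\sigma(u)=\xi\cdot u+c$ on $\Omega$ for some vectors $\xi,\eta\ne0$ and some constant $c$.

Suppose this holds on a complete overlap. Given any $t>0$, choose rotated grids with $t\xi\in\Lambda_1^*$ and $t\eta\in\Lambda_2^*$, of fineness $t|\xi|$ and $t|\eta|$. The formulas
$$\Phi(T_1u)=e^{-2\pi\mathrm it(\xi\cdot u+c)},\qquad\Phi(T_2v)=e^{-2\pi\mathrm it\,\eta\cdot v}$$
agree wherever both apply. Every splitting therefore satisfies
$$\int f\Phi=e^{-2\pi\mathrm itc}\,\hat h_1(t\xi)+\hat h_2(t\eta).$$
Both signs of each frequency occur in (2), so
$$\mathrm V[\langle F\rangle]\ge\Big|\int f\Phi\Big|^2.\tag{4}$$
The right side is positive when $(f/p_1)\circ T_1$ is a sufficiently narrow smooth non-negative bump and $f=0$ where $p_1=0$. If $\xi$ and $\eta$ are rational, the same argument works with ordinary grids $\mathbb Z^d/m$.

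## 5 OPTIMAL WEIGHTS FOR LATTICES

**Problem 1.** *Given the warps, the lattices and $f$, find the infimum $\mathrm V^o(f)$ of the variance (2) over all splittings.*

It turns out that a shared coordinate is the only obstruction. Let $H^s$ denote the Sobolev space on $\mathbb R^d$.

**Theorem 5.1.** *Let $\Omega$ be a smooth overlap, and consider the following statements.*

*(a) The techniques share no coordinate on $\Omega$.*

*(b) There is an $\ell_0$ such that, for all lattices of fineness at least $\ell_0$, we have $\mathrm V^o(f)=0$ for every square-integrable $f$.*

*(c) For each $s>0$ there is an $\ell_s$ such that, for all lattices of fineness at least $\ell_s$, every $f$ that has a splitting with $h_1,h_2\in H^s$ also has a splitting with variance exactly zero.*

*Then (a) implies (b) and (c). If $\Omega$ is complete, all three are equivalent.*

The converse follows from (4). The forward direction is proved in Appendices A–D. It assumes no smoothness of the warps outside $\Omega$, and no bound on $p_1/p_2$.

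Bounded functions of bounded variation lie in $H^s$ for all $s<1/2$. Statement (c) therefore covers bounded piecewise smooth contributions with visibility edges, with a single threshold.

The idea of the proof is that a finely periodic function has the same frequency content everywhere. Composing it with $\sigma$ transforms that content by $\sigma'(u)^{\mathsf T}$, which varies with $u$. So the result cannot be close to another finely periodic function, except in the following situation.

**Definition 5.2.** For $s\ge0$, the overlap is *$s$-resonant* if there are finite positive measures $\mu_1,\mu_2$ on the unit sphere, not both zero, with
$$\int a(\xi)\,\mathrm d\mu_1(\xi)=\int a\big(\sigma'(u)^{\mathsf T}\eta\big)\,\mathrm d\mu_2(\eta)\tag{5}$$
for all $u\in\Omega$ and all continuous $a$ on $\mathbb R^d\setminus0$ that are positively homogeneous of degree $-2s$. The overlap is *twisting* if it is not $0$-resonant.

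Twisting requires $d\ge2$, and Sec. 8 gives a simple test for it in the plane. It removes the need for regularity of $f$.

Let $(\omega_j)$ list the waves $e_k$ and $e_l\circ\sigma$ for nonzero $k\in\Lambda_1^*$ and $l\in\Lambda_2^*$. Let $\mathbf b$ list the corresponding right sides of (3). Given a cutoff $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, define the infinite matrix $\mathbf A$ by
$$a_{jj'}=\int\chi^2\,\overline{\omega_j}\,\omega_{j'}.$$
It plays the role of the technique matrix of Kondapaneni et al.

**Theorem 5.3.** *For a twisting overlap there are $\chi$, $\ell_0$ and $C$ such that, for all lattices of fineness at least $\ell_0$, the spectrum of $\mathbf A$ on square-summable sequences lies in $[1/C,C]$. For any splitting of a square-integrable $f$, with variance $V$, the correction*
$$g=\chi^2\sum_j\alpha_j\omega_j,\qquad\mathbf A\boldsymbol\alpha=\mathbf b,\tag{6}$$
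*yields zero variance and satisfies $\|g\|_2^2\le CV$.*

*More techniques.* The proofs allow arbitrary right sides in (3) with the required decay. One technique's error can thus be removed without changing its partner's. The zero-variance conclusions therefore extend to any finite number of techniques, provided each has a suitable overlap with another.

## 6 THE SIGN OF THE WEIGHTS

Negative weights are necessary if one threshold is to serve all integrands. Fix the lattices, and choose $E\subset\{p_1>0\}$ of positive measure that the samples miss with probability at least $1/2$. Let $m(x)$ be the smallest positive value among $p_1(x),p_2(x)$, and put
$$f=\frac{p_1\mathbf 1_E}{\int_Ep_1}+\delta m.$$
Then $F\ge1$. With non-negative weights, the estimate is $O(\delta)$ whenever $E$ is missed. So for small $\delta$, all such weights have variance at least $1/4$.

For a fixed, well-behaved integrand, negative weights eventually become unnecessary.

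**Theorem 6.1.** *Let $\Omega$ be twisting. Fix $f$ and non-negative weights $w_i$ such that $h_1,h_2$ are Riemann integrable, and $h_1$ and $h_2\circ\sigma$ are bounded below by positive constants on compact subsets of $\Omega$. For every $\delta\in(0,1)$ and all sufficiently fine lattices, there are zero-variance weights $w_i^o$ with*
$$|w_i^o-w_i|\le\delta\,w_i .$$

The proof is in Appendix D. Under these hypotheses, the balance heuristic for a fixed ratio $n_1/n_2$ is eventually within one percent of weights with no variance at all. So is the power heuristic.

## 7 WEIGHTS THAT DO NOT FOLLOW THE LATTICE

The corrections above oscillate at least as fast as the lattices. We now hold the weights fixed and refine the lattices, for an integrand with an edge.

Let $f$ be supported in $T_1(\Omega)$, with $(f/p_1)\circ T_1=\gamma_0+\gamma\mathbf 1_G$. Here $\gamma_0,\gamma$ are Lipschitz with compact support in $\Omega$. The open set $G$ has closure in $\Omega$ and smooth boundary $\Gamma$, with unit normal $\mathbf n$.

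Fix constants $c_i>0$ and a lattice $\Lambda$ of unit density. Take $\Lambda_i=(c_i^{1/d}\tau)^{-1}R_i\Lambda$, with independent uniformly random orthogonal matrices $R_i$, so that $n_i=c_i\tau^d$. Let $V(\tau)$ be the resulting variance.

**Theorem 7.1.** *For fixed weights of any sign that are Lipschitz as functions on $\Omega$,*
$$\lim_{t\to\infty}\int_t^\infty\tau^{d+1}V(\tau)\,\frac{t\,\mathrm d\tau}{\tau^2}=C_\Lambda\int_\Gamma\gamma^2\Big(\frac{w_1^2}{\kappa_1}+\frac{w_2^2}{\kappa_2}\Big)\mathrm dS,\tag{7}$$
*where $C_\Lambda>0$ depends only on $\Lambda$, and*
$$\kappa_1=c_1^{1+1/d},\qquad\kappa_2=\frac{c_2^{1+1/d}\,J}{|\sigma'^{-\mathsf T}\mathbf n|}.$$
*The limit is minimized by $w_i=\kappa_i/(\kappa_1+\kappa_2)$ on $\Gamma$. If $\sigma$ is conformal, these are the power heuristic weights $w_i\propto(n_ip_i)^{1+1/d}$.*

The proof is in Appendix E. The left side of (7) averages $\tau^{d+1}V(\tau)$ over scales, which removes its oscillation.

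In the conformal case the optimum does not depend on the integrand. Every one-dimensional $\sigma$ is conformal, so there the exponent $2$ that Veach and Guibas recommended is exactly optimal for (7).

## 8 APPLICATIONS

*One dimension.* Take inverse-CDF warps and equally spaced samples, with one random shift per technique. Then $\sigma'=J$. Condition (a) holds as soon as the densities are smooth, positive and not proportional on some common interval.

*A test in the plane.* For $d=2$, a $0$-resonant overlap has one of two properties:

1. For some fixed $\eta\neq0$, the gradient of $\eta\cdot\sigma$ stays parallel to a fixed line.
2. The map $\sigma$ is conformal for some pair of constant inner products.

To see this, fix $u_0$ and scale the matrices $\sigma'(u_0)^{-\mathsf T}\sigma'(u)^{\mathsf T}$ to determinant one. They preserve the measure that $\mu_2$ induces on lines through the origin. If they generate a bounded group, it preserves an inner product, which gives property 2. Otherwise the measure is carried by at most two lines [Furstenberg 1963]. Since $\Omega$ is connected, each line is fixed, which gives property 1.

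*Light and BRDF sampling.* Consider a parallelogram light parallel to the shaded surface, at unit height. Technique 1 samples its area through an affine map. Technique 2 is the usual polar warp for the cosine lobe. Let $(r,\phi)$ be polar coordinates on the light's plane, centered above the shaded point. Up to an affine change of variables,
$$\sigma=\big(q(r),\ \phi/2\pi\big),\qquad q(r)=\frac{r^2}{1+r^2}.$$
Take any small disc on the light that avoids the pole and the seam of $\phi$.

The gradient of any nonzero combination of $q$ and $\phi$ rotates with $\phi$, which excludes property 1. The pullback of a constant metric under $\sigma$ is invariant under rotations. Property 2 would therefore make it conformal to $\mathrm dr^2+r^2\mathrm d\phi^2$, which requires $rq'(r)$ to be constant. This is false, so the overlap is twisting.

Hence one finite pair of lattices admits zero-variance weights for *every* square-integrable integrand, however complicated the visibility.

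## 9 LIMITATIONS AND FUTURE WORK

*Computation.* The vector $\mathbf b$ in (6) consists of the Fourier coefficients of the error, so finding it is a harder task than estimating $F$. Our thresholds come from a compactness argument and are not explicit. Theorem 7.1 is closer to practice, but it is asymptotic and treats only edges inside the overlap.

*The theory.* Without twisting, we do not know when zero variance is attained for all square-integrable integrands. In one dimension this appears related to the construction of monotone expanders [Bourgain and Yehudayoff 2013]. Our proofs do not cover digitally shifted or scrambled nets.

## 10 CONCLUSION

For independent samples, optimal MIS weights cancel a finite-dimensional family of integrands. For sufficiently fine shifted lattices, they bring the variance of every square-integrable integrand arbitrarily close to zero, provided the warps have a smooth overlap with no shared coordinate. In that setting no positive lower bound holds for all weights, and a meaningful notion of optimality must restrict the weights further. Keeping them fixed as the lattices are refined is one such restriction, and for edges under conformally related warps it selects a power heuristic.

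## A PSEUDODIFFERENTIAL OPERATORS AND PERIODIC FUNCTIONS

Fix $s\geq0$. Let $P$ be a classical pseudodifferential operator of order $-2s$ with compactly supported kernel. We use three standard facts [Hörmander 1985, Sec. 18.1].

- **Symbol.** We have $Pe_k=p(\cdot,k)e_k$, where $p$ is compactly supported in $u$. For $|k|\ge1$, all $u$-derivatives of $p$ are $O(|k|^{-2s})$, and $p=p_0+O(|k|^{-2s-1})$. The principal symbol $p_0$ is homogeneous of degree $-2s$ in $k$.
- **Continuity.** $P$ maps $H^{-s}$ boundedly to $H^s$.
- **Change of variables.** If the kernel is supported in $\Omega\times\Omega$, then $\psi\mapsto(P(\psi\circ\sigma))\circ\sigma^{-1}$ is an operator of the same kind. Its principal symbol at $(\sigma(u),\eta)$ is $p_0(u,\sigma'(u)^{\mathsf T}\eta)$.

A *$\Lambda$-polynomial* is a finite sum $\varphi=\sum_{k\in\Lambda^*\setminus0}\varphi_ke_k$. We put $\|\varphi\|_{-s}^2=\sum|k|^{-2s}|\varphi_k|^2$.

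**Lemma A.1.** *If $\ell=\ell(\Lambda)\ge1$, then every $\Lambda$-polynomial satisfies*
$$\langle P\varphi,\varphi\rangle=\sum_k|\varphi_k|^2\int p_0(u,k)\,\mathrm du+O(\ell^{-1})\,\|\varphi\|_{-s}^2,$$
*with a constant that depends only on $P$.*

*Proof.* We have $\langle Pe_k,e_{k'}\rangle=\int p(u,k)e_{k-k'}(u)\,\mathrm du$. The terms with $k=k'$ give the main term, up to the stated error.

For $k\ne k'$, integration by parts bounds the integral by $C|k|^{-2s}|k-k'|^{-d-1-s}$. Since $|k'|\le2|k||k-k'|$, this is at most
$$C'\,|k|^{-s}|k'|^{-s}|k-k'|^{-d-1}.$$
The points of $\Lambda^*$ are $\ell$-separated, so $\sum_{k\in\Lambda^*\setminus0}|k|^{-d-1}=O(\ell^{-d-1})$. Schur's test now bounds the sum of these terms. ∎

## B THE STABILITY ESTIMATE

**Proposition B.1.** *Suppose $\Omega$ is not $s$-resonant. Then there are a cutoff $\chi$ and constants $\ell_0,C$ such that*
$$\|\varphi\|_{-s}+\|\psi\|_{-s}\le C\,\big\|\chi\,(\varphi-\psi\circ\sigma-c)\big\|_{H^{-s}}\tag{8}$$
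*for all lattices of fineness at least $\ell_0$, all $\Lambda_1$-polynomials $\varphi$, all $\Lambda_2$-polynomials $\psi$, and all constants $c$.*

*Proof.* Pairs $(\mu_1,\mu_2)$ of total mass one form a weakly compact set, and (5) is a closed condition for each $u$. So there are finitely many points $u_1,\dots,u_r\in\Omega$ such that no such pair satisfies (5) at all of them. Choose $\chi$ equal to one near these points.

Suppose (8) fails for every $\ell_0$ and $C$. Then there are lattices whose fineness tends to infinity, and $\varphi^m,\psi^m,c^m$, with
$$\|\varphi^m\|_{-s}^2+\|\psi^m\|_{-s}^2=1,\qquad\chi(\varphi^m-\psi^m\circ\sigma-c^m)\to0\ \text{ in }H^{-s}.$$

For any $\zeta\in C_c^\infty$, the Cauchy–Schwarz inequality gives
$$\Big|\int\zeta\varphi^m\Big|^2\le\sum_{k\in\Lambda_1^*\setminus0}|k|^{2s}|\hat\zeta(k)|^2\to0.$$
The same holds for $\psi^m$. Hence $\int\chi\varphi^m$ and $\int\chi\,(\psi^m\circ\sigma)$ tend to zero, and so does $c^m$. It follows that $\chi\varphi^m-\chi\,(\psi^m\circ\sigma)\to0$ in $H^{-s}$. Both terms are bounded in $H^{-s}$, by Lemma A.1 applied to $\chi(1-\Delta)^{-s}\chi$.

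Define measures on the sphere by
$$\mu_1^m=\sum_k|k|^{-2s}|\varphi_k^m|^2\,\delta_{k/|k|},\qquad\mu_2^m=\sum_l|l|^{-2s}|\psi_l^m|^2\,\delta_{l/|l|}.$$
Along a subsequence they converge weakly to a pair $(\mu_1,\mu_2)$ of total mass one.

Let $a$ be smooth away from the origin and homogeneous of degree $-2s$. Let $\rho$ be real, smooth and supported in the interior of $\{\chi=1\}$. Define $P=\rho M_a\rho$, where $M_a$ is the Fourier multiplier $a$, smoothed near the origin. Its principal symbol is $\rho^2a$. Since $P=\chi P\chi$, continuity gives
$$\langle P\varphi^m,\varphi^m\rangle-\langle P(\psi^m\circ\sigma),\psi^m\circ\sigma\rangle\to0.$$
Apply Lemma A.1 to the first term, and to the second after changing variables. In the limit,
$$\int\rho^2\,\mathrm du\int a\,\mathrm d\mu_1=\int\rho(u)^2\int a(\sigma'(u)^{\mathsf T}\eta)\,\mathrm d\mu_2(\eta)\,\mathrm du.$$
Letting $\rho$ concentrate at $u_j$ gives (5) at $u_j$ for smooth $a$. Uniform approximation on the sphere extends it to continuous $a$. This contradicts the choice of $u_1,\dots,u_r$. ∎

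## C RESONANCE FORCES A SHARED COORDINATE

**Proposition C.1.** *If $\Omega$ is $s$-resonant for some $0<s<1/(2d)$, then the techniques share a coordinate on $\Omega$.*

*Proof.* Taking $a=|\xi|^{-2s}$ in (5) shows that both measures are nonzero. Define $\nu_i=r^{2s-1}\mathrm dr\,\mathrm d\mu_i$ in polar coordinates on $\mathbb R^d\setminus0$. For $\zeta\in C_c(\mathbb R^d\setminus0)$, apply (5) to
$$a(\xi)=\int_0^\infty\zeta(r\xi)\,r^{2s-1}\,\mathrm dr.$$
This shows that every $\sigma'(u)^{\mathsf T}$ carries $\nu_2$ to $\nu_1$.

Write $\nu=\nu_2$. The ball of radius $r$ about the origin has $\nu$-measure proportional to $r^{2s}$. Let $E\ne0$ be the span of the support of $\nu$. The maps in $\mathrm{GL}(E)$ that preserve $\nu$ form a closed subgroup. Let $\mathfrak h$ be its Lie algebra. We call $X\in\mathfrak h$ *bounded* if $\{e^{tX}:t\in\mathbb R\}$ is bounded.

*Step 1: if $X\in\mathfrak h$ has no eigenvalue with positive real part, then $X$ is bounded.*

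The map $L=e^X$ satisfies $\|L^m\|=O(m^{d-1})$ as $m\to\infty$. If a bounded Borel set $W$ has pairwise disjoint forward images, then
$$m\,\nu(W)=O(m^{2s(d-1)})=o(m),$$
so $\nu(W)=0$. Apply this to the points of a ball that never return to it, for each ball in a countable base. It follows that $\nu$-almost every $\xi$ is recurrent, meaning $L^{m_j}\xi\to\xi$ for some $m_j\to\infty$.

By the Jordan form, a recurrent vector is a sum of complex eigenvectors whose eigenvalues have modulus one. Such vectors form a subspace that carries $\nu$, so it is all of $E$. Thus $\{L^m:m\in\mathbb Z\}$ is bounded, and so is $X$.

*Step 2: the structure of $\mathfrak h$.*

By Step 1, $\mathfrak h$ contains no nonzero nilpotent matrix. In a linear Lie algebra, the bracket of the algebra with its radical consists of nilpotent matrices [Bourbaki 1989, Ch. I, §5.3]. So the radical of $\mathfrak h$ is its center $\mathfrak z$, and $\mathfrak h=\mathfrak z\oplus\mathfrak k$ with $\mathfrak k$ semisimple.

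A noncompact semisimple algebra contains $\mathfrak{sl}_2(\mathbb R)$, which would supply a nonzero nilpotent matrix. Hence $\mathfrak k$ generates a compact group. We draw two conclusions.

- Group the joint generalized eigenspaces of $\mathfrak z$ by the real parts of their eigenvalues. This gives an $\mathfrak h$-invariant decomposition $E=\bigoplus_jE_j$. On each $E_j$, all eigenvalues of a given $X\in\mathfrak h$ have the same real part, because the $\mathfrak k$-component commutes with $\mathfrak z$ and has imaginary spectrum.
- An element of $\mathfrak h$ is bounded exactly when its $\mathfrak z$-component is. The bounded elements therefore form a subalgebra that generates a bounded group. They are all skew-symmetric for one inner product on $E$.

*Step 3: the second derivative vanishes.*

Fix $u_0\in\Omega$ and put $\theta(v)=\sigma(u_0+\sigma'(u_0)^{-1}v)$. Then $\theta'(0)$ is the identity, and $\theta'(v)^{\mathsf T}$ preserves $\nu$ for small $v$. Consequently
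$$X_v=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\theta'(tv)^{\mathsf T}\big|_E\in\mathfrak h.$$
For $\eta\in E$, symmetry of second derivatives gives
$$v'\cdot X_v\eta=\eta\cdot\theta''(0)(v,v')=v\cdot X_{v'}\eta.\tag{9}$$
In particular, $X_v$ depends only on the linear functional that $v$ defines on $E$.

Suppose this functional vanishes on all blocks except $E_j$. For $\eta$ in another block, the right side of (9) is zero for every $v'$, so $X_v\eta=0$. The real parts of the eigenvalues of $X_v$ thus take at most one nonzero value. Step 1, applied to $X_v$ or $-X_v$, shows that $X_v$ is bounded. These functionals span the dual of $E$, so every $X_v$ is bounded.

Identify $E$ with its dual through the inner product from Step 2. The trilinear form (9) is then symmetric in $(v,v')$ and skew in $(v',\eta)$. Any such form is zero, since applying the two exchanges alternately, three times each, returns it with the opposite sign.

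Hence $\eta\cdot\sigma''(u_0)=0$ for all $\eta\in E$. The point $u_0$ was arbitrary and $\Omega$ is connected, so $\eta\cdot\sigma$ is affine. Its gradient is nonzero for $\eta\ne0$, because $\sigma'$ is invertible. ∎

## D PROOFS OF THEOREMS 5.1, 5.3 AND 6.1

*Theorem 5.1.* Assume (a), and fix $0<s<1/(2d)$. By Propositions C.1 and B.1, estimate (8) holds for all sufficiently fine lattices.

Let $y_i$ be sequences on $\Lambda_i^*\setminus0$ with $y_i(-k)=\overline{y_i(k)}$ and $\sum|k|^{2s}|y_i(k)|^2<\infty$. By (8), the functional
$$\chi(\varphi-\psi\circ\sigma)\ \longmapsto\ \sum_k\varphi_k\,y_1(-k)-\sum_l\psi_l\,y_2(-l)$$
is well defined and bounded on a subspace of $H^{-s}$. By the Hahn–Banach theorem, it is integration against some $g_0\in H^s$. The correction $g=\chi\operatorname{Re}g_0$ then satisfies
$$\int g\,e_{-k}=y_1(k),\qquad\int g\,(e_{-l}\circ\sigma)=y_2(l).$$
Taking the real part is allowed because these equations come in conjugate pairs.

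For (b), start from any splitting. Let $y_1=-\hat h_1$ and $y_2=\hat h_2$ at frequencies of length at most $R$, and zero elsewhere. The corrected variance is the tail of the convergent series (2) beyond $R$. It tends to zero as $R\to\infty$.

For (c), we may decrease $s$ so that $s<1/(2d)$. The periodization of a compactly supported $H^s$ function is a locally finite sum of its translates, so it is locally in $H^s$. Therefore $\sum_{k\in\Lambda_i^*}|k|^{2s}|\hat h_i(k)|^2<\infty$. No truncation is needed, and $g$ solves (3). ∎

*Theorem 5.3.* We have $\boldsymbol\alpha^*\mathbf A\boldsymbol\alpha=\|\chi\sum_j\alpha_j\omega_j\|_2^2$. Estimate (8) with $s=0$ bounds this below by a multiple of $|\boldsymbol\alpha|^2$. Lemma A.1, applied to multiplication operators, bounds it above. This proves the claim about the spectrum.

For $g$ as in (6), the equations (3) read $\mathbf A\boldsymbol\alpha=\mathbf b$, and $|\mathbf b|^2=V$ by (2). The solution is unique, so conjugation symmetry makes $g$ real. Finally,
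$$\|g\|_2^2\le\boldsymbol\alpha^*\mathbf A\boldsymbol\alpha=\mathbf b^*\mathbf A^{-1}\mathbf b\le CV.\qquad∎$$

*Theorem 6.1.* By density, (8) with $s=0$ extends to all square-integrable periodic functions of mean zero. We convert it to an $L^1$ estimate by the level-set argument familiar from Cheeger's inequality. Below, $\mathrm E$ and $\mathrm V$ refer to a uniform point of the period cell.

Let $\varphi,\psi$ be real functions of this kind, and put $\varphi^t=\mathbf 1_{\{\varphi>t\}}$ and $\psi^t=\mathbf 1_{\{\psi>t\}}$. Apply (8) to their centered versions, choosing $c$ to cancel the means:
$$\mathrm V[\varphi^t]+\mathrm V[\psi^t]\le C\int\chi^2\,|\varphi^t-\psi^t\circ\sigma|.$$
For independent uniform points $U,U'$,
$$\int\mathrm V[\varphi^t]\,\mathrm dt=\tfrac12\mathrm E|\varphi(U)-\varphi(U')|\ge\tfrac12\mathrm E|\varphi|.$$
Integrating over $t$ therefore gives
$$\mathrm E|\varphi|+\mathrm E|\psi|\le2C\,\|\chi^2(\varphi-\psi\circ\sigma)\|_1.\tag{10}$$

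Let $\varepsilon_i$ be the $i$-th term of (1) minus its mean, as a function of $U_i$. By (10), the functional
$$\chi^2(\varphi-\psi\circ\sigma)\longmapsto-\mathrm E[\varepsilon_1\varphi]-\mathrm E[\varepsilon_2\psi]$$
has norm at most $2C\max_i\|\varepsilon_i\|_\infty$ on a subspace of $L^1$. The Hahn–Banach theorem represents it by a real $g_0\in L^\infty$ obeying the same bound. Testing with sines and cosines shows that $g=\chi^2g_0$ solves (3).

It remains to show that $\|\varepsilon_i\|_\infty\to0$ as the fineness grows. For $h_i\in C_c^\infty$, this holds because $\sum_{k\in\Lambda_i^*\setminus0}|\hat h_i(k)|\to0$. A Riemann integrable $h_i$ lies between two such functions with arbitrarily close integrals, so it holds in general. Thus $\|g\|_\infty\to0$.

The relative changes of the two weights are $g/h_1$ and $-g/(J\,h_2\circ\sigma)$. Both denominators are bounded below on the support of $\chi$, which completes the proof. ∎

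## E PROOF OF THEOREM 7.1

Each $h=h_i$ is a Lipschitz function plus a Lipschitz multiple of the indicator of a smooth domain. Let $[h]$ be its jump across the edge, and put $\mathcal E=\int[h]^2\,\mathrm dS$.

Segments $[u,u+v]$ that miss the edge change $h$ by $O(|v|)$. The starting points of those that cross it fill a layer of thickness $|v\cdot\mathbf n|+o(|v|)$. Hence
$$\int|h(u+v)-h(u)|^2\,\mathrm du=\int[h]^2\,|v\cdot\mathbf n|\,\mathrm dS+o(|v|),$$
and the left side is $O(|v|)$ for all $v$. Averaging over a Gaussian $v$ and using Plancherel's theorem gives
$$\int(1-e^{-z|\xi|^2})\,|\hat h(\xi)|^2\,\mathrm d\xi=\frac{\mathcal E+o(1)}{2\pi^{3/2}}\sqrt z\qquad(z\to0).$$

By Karamata's Tauberian theorem [Bingham et al. 1987, Cor. 8.1.7], a finite measure on $[0,\infty)$ with $\int(1-e^{-zx})\,\mathrm d\mu\sim K\sqrt z$ has tail $\mu(x,\infty)\sim K/\sqrt{\pi x}$. Therefore
$$M(R):=\int_{|\xi|>R}|\hat h|^2=\frac{\mathcal E+o(1)}{2\pi^2R}.$$
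If $\mathcal E=0$, this follows directly from $1-e^{-z|\xi|^2}\ge1-e^{-1}$ for $|\xi|\geq z^{-1/2}$.

Let $S(r)$ be the mean of $|\hat h|^2$ on the sphere of radius $r$, and let $|\mathbb S|$ be the area of the unit sphere. By (2), technique $i$ contributes $\sum_{k\in\Lambda^*\setminus0}S(r_k\tau)$ to $V(\tau)$, where $r_k=c_i^{1/d}|k|$. Its contribution to the left side of (7) is
$$\sum_k\frac{t\,M(r_kt)}{|\mathbb S|\,r_k^d}\ \longrightarrow\ \frac{C_\Lambda\,\mathcal E}{c_i^{1+1/d}},\qquad C_\Lambda=\frac1{2\pi^2|\mathbb S|}\sum_{k\in\Lambda^*\setminus0}|k|^{-d-1}.$$
Dominated convergence applies because $RM(R)$ is bounded.

The jump of $h_1$ is $w_1\gamma$. The jump of $h_2$ is $w_2\gamma/J$, across $\sigma(\Gamma)$, whose surface element is $J\,|\sigma'^{-\mathsf T}\mathbf n|\,\mathrm dS$. Substituting these gives (7).

Pointwise minimization under $w_1+w_2=1$ gives $w_i\propto\kappa_i$. If $\sigma$ is conformal, then $|\sigma'^{-\mathsf T}\mathbf n|=J^{-1/d}$, and so $\kappa_2/\kappa_1=(n_2p_2/n_1p_1)^{1+1/d}$. ∎
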